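# SPEED LIMITS FOR THE BIVARIATE TAIL APPROXIMATION UNDER ASYMPTOTIC INDEPENDENCE

Claude

*Autonomous unpublished manuscript*

**Abstract:** The bivariate tail estimator of Di Bernardino, Maume-Deschamps and Prieur replaces the copula of the joint excesses by its limit. We ask how fast the most favourable distribution can approach a given limit. Suppose that the copula is conditionally i.i.d., that its tail order $\theta$ lies in $(1,2)$, and that the joint excesses become independent. Then the uniform error $D(t)$ of the limit copula at exceedance probability $t$ satisfies

$$\limsup_{t\to0}\ \log^2(1/t)\,D(t)\ \ge\ \Big(\frac{2\pi}{e\,\theta\log(\theta/(2-\theta))}\Big)^2,$$

and an explicit copula attains this constant. We extend the result to every dimension. For certain other limits the best conditionally i.i.d. rate is $\exp(-c\log^{2/3}(1/t))$, up to the value of $c$. Among all symmetric copulas, we find the best polynomial exponent for each limit of order $\theta>1$ whose margin is regularly varying at zero with index below one.

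## 1 Introduction

The univariate Peaks-Over-Threshold method models excesses by a generalized Pareto distribution (GPD), $V_{k,\sigma}(x)=1-(1-kx/\sigma)_+^{1/k}$. Nothing limits the accuracy of this model, since the excesses of a GPD are again exactly GPD. In two dimensions the dependence must be approximated too. We recall the two results which justify that step.

Let $X,Y$ have joint distribution function $F$, continuous margins $F_X,F_Y$ and a symmetric copula. Let $Q$ be their survival copula, that is, the distribution function of $(1-F_X(X),1-F_Y(Y))$. Put $\delta(t)=Q(t,t)$, and assume $\delta(t)>0$ for $t>0$.

**Theorem A** (Juri and Wüthrich (2003), Theorem 2.3) *Suppose that $Q(tx,t)/\delta(t)\to g(x)$ as $t\to0$ for all $x\ge0$, where $g$ is continuous and strictly increasing. Then $g(x)=x^\theta g(1/x)$ for some $\theta>0$. The copula of $(X,Y)$ given $\{F_X(X)>1-t,\ F_Y(Y)>1-t\}$ converges to the survival copula of*

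$$C^G(a,b)=G(g^{-1}(a),g^{-1}(b)),\qquad\text{where } G(x,y)=y^\theta g(x/y).$$

**Theorem B** (Di Bernardino, Maume-Deschamps and Prieur, Theorem 1) *Suppose also that $F_X,F_Y$ lie in maximum domains of attraction with shape parameters $k_1,k_2$. Put $u_Y=F_Y^{-1}(F_X(u))$. Let $F_u$ be the distribution function of $(X-u,Y-u_Y)$ given $\{X>u,Y>u_Y\}$. Let $H$ be the distribution function with joint survival function*

$$G\big(1-V_{k_1,a_1}(x),\,1-V_{k_2,a_2}(y)\big).\tag{1.1}$$

*For suitable scales $a_1,a_2$ depending on $u$, the error $\mathcal E(u)=\|F_u-H\|_\infty$ tends to zero as $u$ tends to the right endpoint of $F_X$.*

These authors base an estimator of $F$ on Theorem B and prove its consistency, without a rate. Rates are usually obtained by assuming a second-order condition. Here we ask which rates can be assumed at all. For $1<\theta<2$ and $t=1-F_X(u)$, our results include the following best possible rates in Theorem A.

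| Limit $G(x,y)$ | Symmetric copulas | Conditionally i.i.d. copulas |
|---|---|---|
| $(xy)^{\theta/2}$ | $t^{\theta(\theta-1)/(2-\theta)}$ | $\kappa_\theta/\log^2(1/t)$ |
| $p(xy)^{\theta/2}+(1-p)\min(x,y)^\theta$, $0<p<1$ | $t^{\theta(\theta-1)/(2-\theta)}$ | $\exp(-c\log^{2/3}(1/t))$ |

Here $\kappa_\theta$ is the constant in the abstract. The exponents and $\kappa_\theta$ are sharp, but we do not determine $c$. The upper right entry is the main result. Its class contains the Gaussian copulas with correlation in $(0,1)$ and the inverted logistic model. Their slow convergence therefore cannot be made polynomial by choosing another exchangeable factor model with the same limit.

The parameter $1/\theta$ is the coefficient of tail dependence of Ledford and Tawn (1996, 1997). Product limits are common; see Wadsworth and Tawn (2013) and Siburg (2026) for conditions which yield them. Draisma et al. (2004) and Lalancette, Engelke and Volgushev (2021) assume a rate of convergence to $G$, and the latter prove the upper bound $O(1/\log(1/t))$ for smooth inverted max-stable laws. Lugrin, Davison and Tawn (2019) study rates for particular families in the related conditional extremes model. Maulik and Resnick (2004) and Das and Resnick (2015) construct distributions with a prescribed limit, and observe that the limit can force heavier marginal tails. Theorem 3 below quantifies this tension. We know of no earlier lower bound on the rate that holds for every copula, or every factor model, with a given limit. The constant $\kappa_\theta$ comes from a classical extremal problem of Fejér (1916) and Bohman (1960).

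Section 2 defines the errors, and Section 3 constructs the fast copulas. Section 4 treats symmetric copulas. Section 5 treats conditionally i.i.d. copulas and draws the consequence for the tail estimator. Section 6 gives examples, and the Appendix contains the longer proofs.

**Remark 1** Apart from Theorem 3(i), our lower bounds on the rate hold for infinitely many thresholds, and we do not claim them for every threshold. The case $\theta=1$, which includes asymptotic dependence, is not treated.

## 2 On the error in the two-dimensional Pickands–Balkema–de Haan Theorem

**Definition 1** [Limit function] A limit function of order $\theta$ is a continuous symmetric function $G$ on $[0,\infty)^2$, homogeneous of order $\theta$, such that $g=G(\cdot,1)$ is strictly increasing and $G$ restricted to $[0,1]^2$ is the distribution function of a probability measure $\mu_G$ on $(0,1]^2$. We write $Q\in\mathcal D(G)$ if $Q$ satisfies the hypotheses of Theorem A with this $g$.

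**Definition 2** [Errors] Let $G_t(x,y)=Q(tx,ty)/\delta(t)$ on $[0,1]^2$, and let $C_t$ be the copula of $G_t$. Put

$$\Delta(t)=\sup_{[0,1]^2}|G_t-G|,\qquad D(t)=\sup_{[0,1]^2}|C_t-C^G|.$$

Thus $D$ is the error in Theorem A. With $\xi_t(x)=g^{-1}(Q(x,t)/\delta(t))$, we have

$$D(t)=\sup_{x,y\le t}\big|Q(x,y)/\delta(t)-G(\xi_t(x),\xi_t(y))\big|.\tag{2.1}$$

If $Q\in\mathcal D(G)$, then $\delta(tx)/\delta(t)\to g(x)/g(1/x)=x^\theta$. So $\delta$ is regularly varying and $G_t\to G$, uniformly because $G$ is continuous. Conversely, $\Delta(t)\to0$ implies $Q\in\mathcal D(G)$: for $x>1$, use $Q(tx,t)/\delta(t)=G_{tx}(1,1/x)/G_{tx}(1/x,1/x)$.

**Lemma 1** *Let $t=1-F_X(u)$. Then $D(t)\le3\Delta(t)$. Also $D(t)\le3\mathcal E(u)$, for all continuous margins and all GPD parameters in (1.1). If the margins are GPD and the exact excess parameters are used, then $\mathcal E(u)\le3\Delta(t)$.*

*Proof:* Copulas are 1-Lipschitz in each variable. Hence the uniform distance between the copulas of two continuous bivariate distribution functions is at most three times the distance between the functions. This gives the first inequality. It also gives the second, because $F_u$ and $H$ have survival copulas $C_t$ and $C^G$. For GPD margins, the survival function of the excesses is (1.1) with $G_t$ in place of $G$, and inclusion–exclusion gives the third. □

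We shall therefore bound $D$ from below and $\Delta$ from above.

**Definition 3** [Conditionally i.i.d. copula] We call $Q$ conditionally i.i.d. if $Q(x,y)=\mathbb E[h_xh_y]$ for a random distribution function $x\mapsto h_x$ on $[0,1]$ with $\mathbb Eh_x=x$. We call $Q$ positive definite if all matrices $(Q(x_i,x_j))$ are positive semidefinite.

These notions were studied by Shaked (1977, 1979). The first implies the second. By de Finetti's theorem, the first holds for any two members of an infinite exchangeable sequence. It also holds for two observations of a stationary reversible continuous-time Markov process, as one sees by conditioning on the midpoint.

**Definition 4** [Fine sequence] A sequence $t_n\in(0,1)$ is fine if $t_n\to0$ and $t_{n+1}/t_n\to1$.

The usual choices $t_n=n^{-\gamma}$ are fine. Given a fine sequence and $r>0$, let $x_j$ be its first term below $e^{-rj}$. For $Q\in\mathcal D(G)$, regular variation gives

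$$x_j\sim e^{-rj},\qquad \delta(x_{j+1})/\delta(x_j)\to e^{-\theta r},\qquad \delta(x_j)=e^{-\theta rj+o(j)}.\tag{2.2}$$

## 3 Constructing copulas with fast convergence

In both constructions we build the joint tail first and then add mass to make the margins uniform. The second step is a variant of the mixture method of Maulik and Resnick (2004). We write $|\mu|$ for the total mass of a measure $\mu$.

### 3.1 Case with finitely many exchangeable risks

Let $G$ have order $\theta>1$, and let $d\ge2$. Put

$$A=\{(x,y)\in(0,1/d]^2:\ G(x,y)\le\min(x,y)\},\qquad \mu=\frac{\mu_G|_A}{\theta(d-1)}.$$

The margins of $\mu_G|_A$ have density at most $\theta$. Indeed, suppose that a strip $(a,b]\times(0,1]$ with $0<a<b\le1/d$ meets $A$. Let $y$ be the supremum of the second coordinate on the intersection. Then $G(a,y)\le b$, while homogeneity and monotonicity give $G(b,y)\le(b/a)^\theta G(a,y)$. So the intersection has mass at most $b((b/a)^\theta-1)$. Subdividing $(a,b]$ gives the bound $\theta(b-a)$.

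Let $\mu_1$ be the margin of $\mu$. It follows that $\nu=\mathrm{Leb}|_{(0,1/d]}-(d-1)\mu_1$ is nonnegative. Define $(U_1,\dots,U_d)$ as a mixture of three kinds of components:

- for each $i<j$, with probability $|\mu|$, draw $(U_i,U_j)$ from $\mu/|\mu|$;
- for each $i$, with probability $|\nu|$, draw $U_i$ from $\nu/|\nu|$;
- with the remaining probability $\binom d2|\mu|$, draw no coordinate in this way.

All other coordinates are independent and uniform on $(1/d,1]$. The vector is exchangeable with uniform margins. The law of $(U_1,U_2)$ equals $\mu$ on $(0,1/d]^2$. We call its distribution function the *truncated copula*.

### 3.2 Case with conditionally i.i.d. risks

**Lemma 2** *Let $\rho$ be a finite measure, and $(H_z)$ a measurable family of measures on $(0,1/2)$ with bounded masses. Suppose that $\int H_z\,\rho(dz)$ has a bounded density. For each $d\ge2$ there are $c>0$ and a random distribution function $h$ with $\mathbb Eh_x=x$ such that, for $x_1,\dots,x_d\le1/2$,*

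$$0\le\mathbb E\prod_ih_{x_i}-c\int\prod_iH_z(0,x_i]\,\rho(dz)\le2^{d-1}\prod_ix_i .$$

*Proof:* Multiply $\rho$ and $(H_z)$ by positive constants so that $|\rho|\le1/2$, $|H_z|\le1$ and $\int H_z\,\rho(dz)\le\mathrm{Leb}$. Complete $H_z$ to a probability measure $H_z'$ by spreading the missing mass uniformly on $(1/2,1)$. Then $\nu=\mathrm{Leb}-\int H_z'\,\rho(dz)$ is nonnegative and has mass $1-|\rho|\ge1/2$. Choose $H'_z$ with weight $\rho(dz)$, and $\nu/|\nu|$ with probability $|\nu|$. The last choice contributes at most $|\nu|^{1-d}\prod x_i$. □

We now use the coordinate $s=\log(1/x)\ge1$, in which Lebesgue measure is $e^{-s}ds$. The reader may take $d=2$ until Theorem 8. For $1<\theta<d$ put

$$\alpha=\frac\theta d,\qquad \ell=\log\frac{\theta(d-1)}{d-\theta},\qquad \phi(w)=\sqrt{2/\ell}\,\sin(\pi w/\ell)\,\mathbf 1_{[0,\ell]}(w).\tag{3.1}$$

This is the function behind Bohman's (1960) extremal kernel. It satisfies $\int\phi^2=1$ and $\int\phi'^2=\pi^2/\ell^2$. For $z\ge(d-\theta)/(d-1)$, let

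$$\rho(dz)=e^{-z}\frac{dz}z,\qquad H_z(ds)=e^{(z-\theta s)/d}\,\phi\big(\log(\theta s/z)\big)^{2/d}\,\mathbf 1_{\{s\ge1\}}\,ds.\tag{3.2}$$

On the support we have $\frac{d-\theta}{d-1}s\le z\le\theta s$. The right inequality shows that the masses $|H_z|$ are bounded. The left one gives $e^{-z+(z-\theta s)/d}\le e^{-s}$, so that $\int H_z\,\rho(dz)\le(\int\phi^{2/d})\,e^{-s}ds$. Hence Lemma 2 applies. We call $\mathbb E\prod h_{x_i}$ the *sine copula*. The measure $\int H_z^{\otimes d}\rho(dz)$ has density

$$e^{-\alpha\sum s_i}B(s_1,\dots,s_d),\qquad B(s_1,\dots,s_d)=\int\prod_i\phi(w+\log s_i)^{2/d}\,dw.\tag{3.3}$$

## 4 Convergence results in the symmetric case

For $\lambda>0$ define

$$\Gamma(\lambda)=\max\{g(w):\ 0\le w\le1,\ g(w)\ge\lambda w\}.$$

Note that $\Gamma(\lambda)\le g(1/\lambda)\to0$ as $\lambda\to\infty$.

**Theorem 3** *Let $G$ be a limit function of order $\theta>1$.*

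*(i) Every $Q\in\mathcal D(G)$ satisfies $\Delta(t)\ge\frac12\Gamma(2t/\delta(t))$ for all $t\in(0,1)$.*

*(ii) For each $d$, the truncated copula belongs to $\mathcal D(G)$. It satisfies $\delta(t)\sim t^\theta/(\theta(d-1))$, and $\Delta(t)\le2\Gamma(t^{1-\theta})$ for small $t$.*

*(iii) Suppose that $g$ is regularly varying at zero with index $a\in[0,1)$, and put*

$$\tau^*=\frac{a(\theta-1)}{1-a}.$$

*The truncated copula has $\Delta(t)=O(t^\tau)$ for every $\tau<\tau^*$. If $\tau>\tau^*$, then $\limsup_n t_n^{-\tau}D(t_n)=\infty$ for every $Q\in\mathcal D(G)$ and every fine sequence.*

The proof is in the Appendix. By (ii), the bound (i) is attained up to constant factors inside and outside $\Gamma$. In particular, some copula has $G_t=G$ for all small $t$ if and only if $g(x)=O(x)$ at zero.

## 5 Convergence results in the conditionally i.i.d. case

For the product limit of order $\theta\in(1,2)$, Theorem 3 gives a polynomial rate within an exchangeable vector of any finite length. An infinite exchangeable sequence behaves quite differently.

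**Theorem 4** *Let $1<\theta<2$ and $G(x,y)=(xy)^{\theta/2}$. Put*

$$\ell=\log\frac{\theta}{2-\theta},\qquad\kappa_\theta=\Big(\frac{2\pi}{e\,\theta\,\ell}\Big)^2 .$$

*(i) For every positive definite $Q\in\mathcal D(G)$ and every fine sequence,*

$$\limsup_{n\to\infty}\ \log^2(1/t_n)\,D(t_n)\ge\kappa_\theta .$$

*(ii) The sine copula is conditionally i.i.d. and belongs to $\mathcal D(G)$. It satisfies $\log^2(1/t)\,D(t)\to\kappa_\theta$ and $\Delta(t)=O(\log^{-2}(1/t))$.*

The proof, given in the Appendix, represents $Q(x,y)/\sqrt{\delta(x)\delta(y)}$ as an inner product of unit vectors $v_x,v_y$. Uniform margins force $v_t$ and $v_{t^c}$ to be nearly orthogonal once $c>e^\ell$. So the curve $t\mapsto v_t$ must keep turning, and its turning shows up as dependence between the excesses.

The obstruction is already visible at two points of the unit square.

**Corollary 5** *Let $Q$ be as in Theorem 4(i), and fix $x\in(0,1)$. If $G_t(x,1)-G(x,1)$ and $G_t(x,x)-G(x,x)$ are both $O(q(t))$, with $q>0$, then $\limsup_{t\to0}q(t)\log^2(1/t)>0$. In particular, $q$ cannot be regularly varying with positive index.*

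*Proof:* We have $1-\langle v_{tx},v_t\rangle^2=1-G_t(x,1)^2/G_t(x,x)=O(q(t))$. Apply (7.3) below with $x_j=x^j$. □

We turn to the estimator (4.6) of Di Bernardino, Maume-Deschamps and Prieur. For $x>u$ and $y>u_Y$ it has the form

$$\widehat F^*(x,y)=\widehat\delta\,\widehat H(x-u,y-u_Y)+\widehat f_1(x)+\widehat f_2(y),$$

where $\widehat\delta$ is the frequency of joint exceedances and $\widehat H$ is given by (1.1) with estimated GPD parameters.

**Corollary 6** *Let $Q\in\mathcal D(G)$. For every sample and every choice of the GPD parameters,*

$$\sup_{x>u,\,y>u_Y}\frac{|F(x,y)-\widehat F^*(x,y)|}{\mathbb P[X>u,\,Y>u_Y]}\ \ge\ \frac{D(1-F_X(u))}{24}.$$

*Suppose that $Q$ is as in Theorem 4(i), and that $t_n=1-F_X(u_n)$ is fine with $t_n\ge1/n$. Then the left side at $u=u_n$, multiplied by $\log^2n$, has upper limit at least $\kappa_\theta/24$.*

*Proof:* Let $\varepsilon$ be the supremum of the numerator, and $t=1-F_X(u)$. Take increments over rectangles whose lower corner tends to $(u,u_Y)$. The functions $\widehat f_1,\widehat f_2$ cancel, so $\|\delta(t)F_u-\widehat\delta\widehat H\|_\infty\le4\varepsilon$. Letting both arguments tend to infinity gives $|\delta(t)-\widehat\delta|\le4\varepsilon$. Hence $\delta(t)\|F_u-\widehat H\|_\infty\le8\varepsilon$. Apply Lemma 1 and Theorem 4. □

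Their Theorem 9 says that the absolute error tends to zero. For these copulas and thresholds, it cannot be strengthened to a polynomial rate relative to the probability of the region being modelled.

Polynomial rates remain impossible when the limit merely contains a product component, in the following sense. Put $R(r)=e^{\theta r/2}g(e^{-r})$ for $r\ge0$.

**Theorem 7** *Let $1<\theta<2$, let $Q\in\mathcal D(G)$ be positive definite, and let $(t_n)$ be fine. Suppose that $R(r)\to p>0$ as $r\to\infty$, and put $\omega(r)=\sup_{r'\ge r}|R(r')-p|$.*

*(i) For every $\tau>0$, $\limsup_nt_n^{-\tau}D(t_n)=\infty$.*

*(ii) If $\omega$ is integrable, there is $M$ such that $D(t_n)\ge\exp(-M\log^{2/3}(1/t_n))$ for infinitely many $n$.*

*(iii) For $0<p<1$, the function $G(x,y)=p(xy)^{\theta/2}+(1-p)\min(x,y)^\theta$ satisfies the condition in (ii). Some conditionally i.i.d. copula in $\mathcal D(G)$ has $\Delta(t)=O(\exp(-c\log^{2/3}(1/t)))$ with $c>0$.*

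Finally, the sharp constant can be found in every dimension. For $Q(x_1,\dots,x_d)=\mathbb E\prod h_{x_i}$, put $\delta(t)=\mathbb Eh_t^d$ and $G_t(x)=Q(tx)/\delta(t)$. Let $D(t)$ be the uniform distance from the copula of $G_t$ to the independence copula.

**Theorem 8** *Let $d\ge2$ and $1<\theta<d$, with $\ell$ as in (3.1). If $Q$ is conditionally i.i.d. and $G_t(x)\to\prod x_i^{\theta/d}$ on $[0,1]^d$, then along every fine sequence*

$$\limsup_{n\to\infty}\ \log^2(1/t_n)\,D(t_n)\ \ge\ \frac{8\pi^2(d-1)}{d\,e^2\theta^2\ell^2}.$$

*The sine copula satisfies the hypothesis, and for it $\log^2(1/t)D(t)$ converges to the right side.*

## 6 Examples

*Gaussian limit.* The Gaussian copula with correlation $\varrho\in(0,1)$ is conditionally i.i.d. It has a product limit with $\theta=2/(1+\varrho)$ (Ledford and Tawn (1997)). Here

$$\kappa_\theta=\Big(\frac{\pi(1+\varrho)}{e\log\varrho}\Big)^2.$$

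For $\varrho=1/2$, the truncated copula approaches the same limit at rate $t^{2/3}$. The best conditionally i.i.d. error is asymptotically about $6.26/\log^2(1/t)$.

*Common shock.* Let $Z,W_1,W_2$ be independent uniform variables, and put $U_i=\max(Z^{1/(2-\theta)},W_i^{1/(\theta-1)})$ with $1<\theta<2$. This conditionally i.i.d. pair has $Q(x,y)=\min(x,y)\max(x,y)^{\theta-1}$. So $\Delta=0$ and $R(r)=e^{-(1-\theta/2)r}$. The hypothesis $p>0$ in Theorem 7 therefore cannot be dropped.

*Survival Clayton.* The simulations of Di Bernardino, Maume-Deschamps and Prieur use $Q(x,y)=xy/(x+y-xy)$. Here $\theta=1$ and $\Delta(t)=O(t)$, so those simulations do not meet the obstructions found above.

## 7 Appendix: proofs and auxiliary results

**Proof [Theorem 3]:**

(i) We have $G_t(w,1)\le tw/\delta(t)$. If $g(w)\ge2tw/\delta(t)$, it follows that $\Delta(t)\ge g(w)/2$.

(ii) Let $t\le1/d$ be small enough that $\gamma=\Gamma(t^{1-\theta})<1/2$. If $x,y\le t$ and $G(x,y)>x$, then $t^\theta g(x/t)=G(x,t)>x$, and so $g(x/t)\le\gamma$. The points of $(0,t]^2$ with $g(x/t)\le\gamma$ have $\mu_G$-mass $\gamma t^\theta$. By symmetry, restriction to $A$ removes at most a fraction $2\gamma$ of the mass of $(0,t]^2$. Conditioning on an event of probability at least $1-2\gamma$ changes any probability by at most $2\gamma$. All the claims follow.

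(iii) If $0<b<a$, then $g(w)=O(w^b)$, which gives $\Gamma(\lambda)=O(\lambda^{-b/(1-b)})$. With (ii), this proves the upper bound.

For the lower bound, suppose that $D(t_n)=O(t_n^\tau)$ with $\tau>0$. Fix $a<b'<b<1$. Potter's bound (Bingham, Goldie and Teugels (1987), Theorem 1.5.6) gives $M$ such that

$$g(y)\le M(y/x)^{b'}g(x),\qquad 0<x\le y\le1.$$

Choose $\lambda\in(0,1)$ with $M\lambda^{b-b'}<1$, and take $x_j\sim\lambda^j$ as in (2.2). Then $\lambda_j=\xi_{x_j}(x_{j+1})\to\lambda$. For $0<x\le x_{j+1}$, put $\xi=\xi_{x_j}(x)\le\lambda_j$. For large $j$,

$$G(\xi,\lambda_j)=\lambda_j^\theta g(\xi/\lambda_j)\le M\lambda_j^{\theta-b'}g(\xi)\le\lambda^{\theta-b}g(\xi).$$

By (2.1), this yields

$$Q(x,x_{j+1})\le\lambda^{\theta-b}Q(x,x_j)+\delta(x_j)D(x_j).\tag{7.1}$$

Let $i$ be large and $k=\lceil(\theta+\tau)i\rceil$. Iterate (7.1) with $x=x_k$ for $j=i,\dots,k-1$, and use $Q(x_k,x_i)\le x_k$. We get

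$$\delta(x_k)\le\lambda^{(\theta-b)(k-i)}x_k+\sum_{j=i}^{k-1}\lambda^{(\theta-b)(k-1-j)+(\theta+\tau)j+o(i)}\le\lambda^{(\theta-b)(k-i)+k+o(i)}.$$

The left side is $\lambda^{\theta k+o(i)}$. Hence $(1-b)(\theta+\tau)\le\theta-b$, that is, $\tau\le b(\theta-1)/(1-b)$. Letting $b\downarrow a$ gives $\tau\le\tau^*$. □

**Proof [Theorem 4(i)]:** By positive definiteness, there are unit vectors $v_x$ in a real Hilbert space with

$$\langle v_x,v_y\rangle=\frac{Q(x,y)}{\sqrt{\delta(x)\delta(y)}}\ge0.$$

Fix $r>0$, take $x_j$ as in (2.2), and abbreviate $v_{x_j}$ to $v_j$. Since $Q(x_i,x_j)\le x_j$, we have, for $j\ge i\to\infty$,

$$\langle v_i,v_j\rangle\le\exp\Big(-\frac r2\big((2-\theta)j-\theta i\big)+o(j)\Big).$$

Consequently

$$\sup_{j\ge ci}|\langle v_i,v_j\rangle|\to0\quad\text{as }i\to\infty,\quad\text{for every }c>e^\ell.\tag{7.2}$$

Put $K_j=\langle v_j,v_{j+1}\rangle$. Suppose that $\limsup j^2(1-K_j^2)<A^2$ for some finite $A>0$. Then $K_j\to1$, and for large $j$

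$$\|v_{j+1}-v_j\|^2=\frac{2(1-K_j^2)}{1+K_j}\le\frac{A^2}{j^2}.$$

The triangle inequality and Proposition 9 below give $A\ge\pi/\ell$. Therefore

$$\limsup_j\ j^2(1-K_j^2)\ge\pi^2/\ell^2.\tag{7.3}$$

Now use (2.1) with $t=x_j$ and $x=y=x_{j+1}$. Since $G$ is a product,

$$D(x_j)\ge\frac{\delta(x_{j+1})}{\delta(x_j)}-\frac{Q(x_{j+1},x_j)^2}{\delta(x_j)^2}=\frac{\delta(x_{j+1})}{\delta(x_j)}\,(1-K_j^2).$$

By (2.2) and (7.3),

$$\limsup_j\ \log^2(1/x_j)D(x_j)\ge r^2e^{-\theta r}\pi^2/\ell^2.$$

The choice $r=2/\theta$ gives $\kappa_\theta$. □

**Proof [Theorem 4(ii) and attainment in Theorem 8]:** We use the functions $\Psi$ and $S$ of Lemma 10 below. Let $t=e^{-s}$ and $r\in[0,\infty)^d$, and write $|r|=\sum r_i$ and $w_i=\log(1+r_i/s)$. Since $\int\phi^2=1$, a shift of the variable in (3.3) gives

$$1-B(s+r_1,\dots,s+r_d)=\int\Psi\big(\phi(w+w_1),\dots,\phi(w+w_d)\big)\,dw.\tag{7.4}$$

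We have $\|\phi(\cdot+w_i)-\phi\|_2\le\pi w_i/\ell$ and $w_i\le r_i/s$. By Lemma 10(a), the quantity (7.4) therefore lies between $0$ and a constant times $|r|^2/s^2$.

Fix $r$ and let $s\to\infty$. For $w\notin\{0,\ell\}$, the integrand multiplied by $s^2$ tends to $\frac2d\phi'(w)^2S(r)$. Since $\phi$ is Lipschitz with compact support, dominated convergence gives

$$s^2\big(1-B(s+r_1,\dots,s+r_d)\big)\to\beta S(r),\qquad \beta=\frac{2\pi^2}{d\,\ell^2}.$$

After multiplication by $e^{-\alpha|r|}$, this convergence holds in $L^1([0,\infty)^d)$, again by domination. We may therefore integrate it over all upper orthants, uniformly.

If $T_1,\dots,T_d$ are independent exponential variables with rate $\alpha$, then $\mathbb ES(r+T)=S(r)+\mathbb ES(T)$. The remainder in Lemma 2 is $O(t^d)=o(t^\theta s^{-2})$. Hence, for some $c>0$ and uniformly in $r$,

$$Q(te^{-r_1},\dots,te^{-r_d})=c\,t^\theta\Big[e^{-\alpha|r|}\Big(1-\frac{\beta(S(r)+\mathbb ES(T))}{s^2}\Big)+o(s^{-2})\Big].$$

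Dividing by the value at $r=0$ gives

$$G_t(e^{-r_1},\dots,e^{-r_d})=e^{-\alpha|r|}\big(1-\beta S(r)/s^2\big)+o(s^{-2}).$$

This proves convergence to the product limit, with $\Delta(t)=O(s^{-2})$.

The quantity $D(t)$ is the uniform distance between $G_t$ and the product of its margins. Since $S(r)=(1-\frac1d)\sum r_i^2-\frac2d\sum_{i<j}r_ir_j$, we obtain

$$s^2D(t)\to\frac{2\beta}d\,\max_r\ e^{-\alpha|r|}\sum_{i<j}r_ir_j .$$

The maximum is attained when all $r_i=2/\theta$, and equals $2d(d-1)/(e\theta)^2$. The limit is thus $8\pi^2(d-1)/(d\,e^2\theta^2\ell^2)$, which is $\kappa_\theta$ for $d=2$. □

**Proof [Theorem 7(i) and (ii)]:** Keep the vectors $v_x$ from the proof of Theorem 4(i). Property (7.2) did not use the form of $G$, so it still holds.

The Cauchy–Schwarz inequality gives $g(x)\le x^{\theta/2}$ in the limit. Also $g(x)/x^\theta=g(1/x)$ is decreasing. So for $0<\xi\le\zeta\le1$,

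$$0\le g(\zeta)-g(\xi)\le g(\zeta)\big(1-(\xi/\zeta)^\theta\big)\le(\zeta^\theta-\xi^\theta)/\zeta^{\theta/2}.$$

Hence $|g(\xi)-g(\zeta)|\le|\xi^\theta-\zeta^\theta|/\zeta^{\theta/2}$, whichever of $\xi,\zeta$ is larger.

For $x\le t$, take $\xi=\xi_t(x)$ and $\zeta^\theta=\delta(x)/\delta(t)$. By (2.1), $|\xi^\theta-\zeta^\theta|\le D(t)$. Since $\langle v_x,v_t\rangle=g(\xi)/\zeta^{\theta/2}$, we get

$$\big|\langle v_x,v_t\rangle-R(\log(1/\zeta))\big|\le D(t)\,\delta(t)/\delta(x).$$

Take $r=1$ in (2.2), and put $\varepsilon_J=\max_{j\ge J}D(x_j)$. For large $j$ we have $e^{\theta/2}\le\delta(x_j)/\delta(x_{j+1})\le e^2$. So for large $J$ and $j\ge i\ge J$,

$$|\langle v_i,v_j\rangle-p|\le\omega((j-i)/2)+e^{2(j-i)}\varepsilon_J.\tag{7.5}$$

For an integer $1\le m\le J$, define

$$b_i=\frac1m\sum_{k=0}^{m-1}v_{J+im+k},\qquad W(m)=\frac2m\sum_{k=0}^{2m}\omega(k/2),\qquad\eta=W(m)+e^{4m}\varepsilon_J.$$

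By (7.5), $|\langle b_i,b_{i'}\rangle-p|\le\eta$ whenever $|i-i'|\le1$. Thus $\|b_{i+1}-b_i\|^2\le4\eta$.

Fix $c>e^\ell$ and put $L=\lceil2cJ/m\rceil\le3cJ/m$. The indices in $b_0$ are below $2J$, and those in $b_L$ exceed $2cJ$. By (7.2), $\langle b_0,b_L\rangle\to0$ as $J\to\infty$, uniformly in $m$. Therefore

$$2p-2\eta-o(1)\le\|b_L-b_0\|^2\le4L^2\eta.$$

With $c_1=p/(54c^2)$, it follows that for large $J$ and all $m\le J$,

$$W(m)+e^{4m}\varepsilon_J\ge c_1m^2/J^2.\tag{7.6}$$

For (i), take $m=\lfloor\gamma J\rfloor$ with $0<\gamma<\min(1,\tau/4)$. Since $W(m)\to0$, (7.6) shows that $e^{4\gamma J}\varepsilon_J$ stays bounded away from zero. This rules out $D(x_j)=O(e^{-\tau j})$.

For (ii), we have $W(m)\le c_2/m$ for some $c_2>0$. With $m=\lceil(2c_2J^2/c_1)^{1/3}\rceil$, the term $W(m)$ is at most half the right side of (7.6). So $\varepsilon_J\ge\exp(-M'J^{2/3})$ for some $M'$ and all large $J$. Some $j\ge J$ then has $D(x_j)\ge\exp(-M'j^{2/3})$. Since $j\sim\log(1/x_j)$, any $M>M'$ works. □

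**Proof [Theorem 7(iii)]:** Here $R(r)=p+(1-p)e^{-\theta r/2}$, so $\omega$ is integrable.

Use (3.1)–(3.3) with $d=2$, so that $\alpha=\theta/2$ and

$$0\le1-B(s,s')\le\frac{\pi^2}{2\ell^2}\log^2(s'/s).$$

For $s,s'\ge1$ and $0<\varepsilon\le\theta-1$, define

$$b(s,s')=(1-B(s,s'))\,\mathbf 1\{|s-s'|\le\varepsilon\min(s,s')^{2/3}\},\qquad \bar b(s)=\int_1^\infty b(s,s')\,ds'.$$

On the support of $b$ we have $\min(s,s')\ge s/2$, and so $|\log(s'/s)|\le2|s-s'|/s$. Thus $\bar b(s)\le4\pi^2\varepsilon^3/(3\ell^2)$ for all $s$. Put $q=\theta(1-p)/(p\alpha^2)$, and choose $\varepsilon$ so that $\bar b\le q$.

Write $I_s$ for the unit mass at $s$. Add two families to (3.2):

- the measures $I_s+e^{-\alpha(s'-s)}I_{s'}$, for $1\le s<s'$, with weight $e^{-\theta s}b(s,s')\,ds\,ds'$;
- the measures $I_s$, for $s\ge1$, with weight $e^{-\theta s}(q-\bar b(s))\,ds$.

Both weights are finite, and all masses are at most two. The mean measure of each family has density at most $q\exp(-\theta s+\alpha\varepsilon s^{2/3})\le qe^{-s}$. So Lemma 2 applies to the union of the three families.

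For this union, $\int H_z\otimes H_z\,\rho(dz)$ consists of the density $e^{-\alpha(s+s')}(B+b)$ and of the mass $qe^{-\theta s}ds$ on the diagonal. If $B+b$ were identically one, its distribution function in the original coordinates would be

$$(xy)^\alpha/\alpha^2+q\min(x,y)^\theta/\theta=G(x,y)/(p\alpha^2).$$

Now $0\le B+b\le1$. Within $[s,\infty)^2$, we have $B+b=1$ unless the two coordinates differ by more than $\varepsilon s^{2/3}$. With $t=e^{-s}$, the mass missing from this quadrant is therefore at most $\alpha^{-2}t^\theta\exp(-\alpha\varepsilon s^{2/3})$. The remainder in Lemma 2 is $O(t^2)$, which is of smaller order. Hence $\Delta(t)=O(\exp(-\alpha\varepsilon s^{2/3}))$. □

**Proof [Theorem 8, lower bound]:** Put $v_x=h_x^{d/2}/\sqrt{\delta(x)}$, a unit vector in $L^2$, and

$$\Lambda(x,t)=\mathbb E\big[v_x^{2/d}v_t^{2-2/d}\big]=\frac{Q(x,t,\dots,t)}{\delta(x)^{1/d}\,\delta(t)^{1-1/d}}.$$

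The function $\delta$ is again regularly varying with index $\theta$, so (2.2) holds. Take $r=2/\theta$. The numerator of $\Lambda(x_j,x_i)$ is at most $x_j$, so

$$\Lambda(x_j,x_i)\le\exp\Big(-\frac rd\big((d-\theta)j-\theta(d-1)i\big)+o(j)\Big).$$

Hölder's inequality gives $\langle v_x,v_t\rangle\le\Lambda(x,t)^{d/(2d-2)}$. Hence (7.2) holds, with $\ell$ as in (3.1).

Put $\Lambda_j=\Lambda(x_{j+1},x_j)$, which tends to one. In the notation of Lemma 10, $1-\Lambda_j=\mathbb E\psi(v_{j+1},v_j)$. Suppose that $\limsup j^2(1-\Lambda_j)<c_dA^2$. Apply Lemma 10(b) pointwise with a small $\varepsilon$, and take expectations. When $i$ and $j-i$ are large,

$$\|v_j-v_i\|^2\le\frac{j-i}{(1-\varepsilon)^3c_d}\sum_{k=i}^{j-1}(1-\Lambda_k)\le\frac{A^2(j-i)^2}{i^2}.$$

Proposition 9 gives $A\ge\pi/\ell$. Thus $\limsup j^2(1-\Lambda_j^d)\ge d\,c_d\pi^2/\ell^2$.

Comparing $G_{x_j}$ with the product of its margins on the diagonal gives

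$$D(x_j)\ge\frac{\delta(x_{j+1})}{\delta(x_j)}(1-\Lambda_j^d).$$

So the upper limit in the theorem is at least $r^2e^{-\theta r}d\,c_d\pi^2/\ell^2$, which is the stated constant. □

### Auxiliary results

**Theorem C** (Fejér (1916)) *If $1+2\sum_{m=1}^{N-1}\gamma_m\cos my\ge0$ for all real $y$, then $\gamma_1\le\cos(\pi/(N+1))$.*

The next result is a non-stationary version of Bohman's extremal problem.

**Proposition 9** *Let $\ell>0$, and let $v_j$ be unit vectors in a real Hilbert space which satisfy (7.2). Suppose that $\|v_j-v_i\|\le A(j-i)/i$ whenever $i$ and $j-i$ are large enough. Then $A\ge\pi/\ell$.*

*Proof:* Fix $L>\ell$ and an integer $N\ge2$. Put $f_k=v_{\lfloor\exp(kL/N)\rfloor}$. Fix a Banach limit in $k$, and let $\gamma_m$ be its value on the sequence $\langle f_k,f_{k+|m|}\rangle$.

By shift invariance, a finite sum $\sum a_ma_{m'}\gamma_{m-m'}$ is the Banach limit of $\|\sum a_mf_{k+m}\|^2$. So $(\gamma_m)$ is positive definite, with $\gamma_0=1$. By (7.2), $\gamma_m=0$ for $|m|\ge N$. Its Fourier series is therefore a nonnegative cosine polynomial of degree less than $N$. The hypothesis on increments and Theorem C give

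$$1-\tfrac12A^2(e^{L/N}-1)^2\le\gamma_1\le\cos\frac{\pi}{N+1}.$$

Letting $N\to\infty$ gives $AL\ge\pi$. Now let $L\downarrow\ell$. □

**Lemma 10** *For $a\in[0,\infty)^d$ with mean $\bar a$, put*

$$\Psi(a)=\frac1d\sum a_i^2-\prod a_i^{2/d},\qquad S(a)=\sum(a_i-\bar a)^2.$$

*Let $\psi(x,y)=\Psi(x,y,\dots,y)$ and $c_d=2(d-1)/d^2$.*

*(a) Off the diagonal, $\Psi/S$ is bounded above and below by positive constants. It tends to $2/d$ as $a/\bar a\to(1,\dots,1)$.*

*(b) For each $\varepsilon\in(0,1)$ there is $m_0$ such that, for all $m\ge m_0$ and $a_0,\dots,a_m\ge0$,*

$$(1-\varepsilon)^3c_d\,(a_m-a_0)^2\le m\sum_{k<m}\psi(a_{k+1},a_k).$$

*Proof:* (a) Both functions are continuous and homogeneous of degree two. By the arithmetic–geometric mean inequality, both are positive off the diagonal. On the simplex $\bar a=1$ we have $\frac1d\sum a_i^2=1+S/d$, and near its centre $\prod a_i^{2/d}=1-S/d+o(S)$. Compactness of the simplex finishes the proof.

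(b) By homogeneity, assume $\max a_k=1$. We may also assume that the right side is at most $c_d$. By (a), all steps $|a_{k+1}-a_k|$ are then $O(m^{-1/2})$, with a constant depending only on $d$.

Put $b_k=\max(a_k,\varepsilon)$. If $b_{k+1}\ne b_k$, then one of $a_k,a_{k+1}$ exceeds $\varepsilon$, so their ratio is uniformly close to one for large $m$. By (a),

$$\psi(a_{k+1},a_k)\ge(1-\varepsilon)c_d(b_{k+1}-b_k)^2$$

for every $k$. Finally, the Cauchy–Schwarz inequality gives

$$m\sum_{k<m}(b_{k+1}-b_k)^2\ge(1-\min b_k)^2\ge(1-\varepsilon)^2(1-\min a_k)^2\ge(1-\varepsilon)^2(a_m-a_0)^2.\qquad□$$

## References

Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

Bohman, H. (1960). Approximate Fourier analysis of distribution functions. *Ark. Mat.* 4, 99–157.

Das, B. and Resnick, S. I. (2015). Models with hidden regular variation: generation and detection. *Stoch. Syst.* 5, 195–238.

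Di Bernardino, E., Maume-Deschamps, V. and Prieur, C. Estimating bivariate tail. Preprint, whose numbering is used here. A later version appeared in *J. Multivariate Anal.* 119 (2013), 81–100.

Draisma, G., Drees, H., Ferreira, A. and de Haan, L. (2004). Bivariate tail estimation: dependence in asymptotic independence. *Bernoulli* 10, 251–280.

Fejér, L. (1916). Über trigonometrische Polynome. *J. Reine Angew. Math.* 146, 53–82.

Juri, A. and Wüthrich, M. V. (2003). Tail dependence from a distributional point of view. *Extremes* 6, 213–246.

Lalancette, M., Engelke, S. and Volgushev, S. (2021). Rank-based estimation under asymptotic dependence and independence, with applications to spatial extremes. *Ann. Statist.* 49, 2552–2576.

Ledford, A. W. and Tawn, J. A. (1996). Statistics for near independence in multivariate extreme values. *Biometrika* 83, 169–187.

Ledford, A. W. and Tawn, J. A. (1997). Modelling dependence within joint tail regions. *J. R. Stat. Soc. B* 59, 475–499.

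Lugrin, T., Davison, A. C. and Tawn, J. A. (2019). Penultimate analysis of the conditional multivariate extremes tail model. arXiv:1902.06972.

Maulik, K. and Resnick, S. I. (2004). Characterizations and examples of hidden regular variation. *Extremes* 7, 31–67.

Shaked, M. (1977). A concept of positive dependence for exchangeable random variables. *Ann. Statist.* 5, 505–515.

Shaked, M. (1979). Some concepts of positive dependence for bivariate interchangeable distributions. *Ann. Inst. Statist. Math.* 31, 67–84.

Siburg, K. F. (2026). Comparing and measuring intermediate tail dependence. arXiv:2610.35325.

Wadsworth, J. L. and Tawn, J. A. (2013). A new representation for multivariate tail probabilities. *Bernoulli* 19, 2689–2714.
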